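# One strong eigenvalue suffices to count the communities of a weak signal network under the degree-corrected stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $K$ communities has a weak signal when its $K$-th eigenvalue cannot be told from the next one. Spectral estimators of $K$ then stop at the number of eigenvalues above the Kesten–Stigum threshold. We show that this threshold need not be met eigenvalue by eigenvalue. Under the degree-corrected stochastic blockmodel with bounded expected degrees, one nontrivial eigenvalue above the threshold generically allows a polynomial-time algorithm to find $K$ and to estimate the whole mixing matrix at rate $n^{-1/2}$. The other eigenvalues may be arbitrarily small, or zero. We identify a signal-to-noise ratio for counting that replaces the eigengap, and prove a matching lower bound for rank-two models with homogeneous degrees. The method also learns an entire bounded graphon whenever its strong eigenfunctions generate it.

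**Keywords:** number of communities; weak signal networks; degree-corrected stochastic blockmodel; Kesten–Stigum threshold; graphon estimation.

## 1 Introduction

Most community detection methods take the number of communities $K$ as an input. Under the degree-corrected stochastic blockmodel (DCSBM) of Karrer and Newman (2011), it is usually estimated by counting the eigenvalues that stand out from the noise. Jin, Ke and Luo (2021) observed that in some real networks the $K$-th and $(K+1)$-th eigenvalues nearly coincide, and called these *weak signal networks*. Qing and Wang (2020) cluster such networks with $K+1$ weighted eigenvectors of a regularized Laplacian. They assume $K$ known, and ask how it can be estimated when the signal is weak.

Existing guarantees put a condition on each eigenvalue that is to be found. Let $\mu_1\ge|\mu_2|\ge\cdots$ be the population eigenvalues. Jin, Ke, Luo and Wang (2023) estimate $K$ when $\mu_K^2/\mu_1$ diverges, and prove a worst-case impossibility when it vanishes. At bounded degree, the non-backtracking matrix and the Bethe Hessian count the eigenvalues satisfying the Kesten–Stigum condition $\mu_k^2>\mu_1$ (Bordenave, Lelarge and Massoulié, 2018; Stephan and Massoulié, 2022; Dong and McKenzie, 2026). The closest work is Abbe, Li and Sly (2023). For a graphon with constant expected degree, they efficiently estimate its projection on the eigenfunctions satisfying this condition, assuming those eigenvalues are simple. Local moments can identify a model whose communities have different degrees (Bickel, Chen and Levina, 2011), but they reveal nothing about the communities when degrees are homogeneous.

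In this paper we show that the eigenvalues below the threshold can be recovered as well. Products of strong eigenfunctions have components along the weak ones, and such products can be measured by counting small trees. Our tree-moment counting algorithm (TMC) gives the following.

1. For a class of models that we call *resolved*, TMC finds $K$ and estimates the mixing matrix at rate $n^{-1/2}$ (Theorem 1). With homogeneous degrees, almost every model with $\mu_2^2>\mu_1$ is resolved.
2. If a strong eigenvector takes the value $R_a$ on community $a$, of proportion $\pi_a$, then $K$ can be found once
$$\sqrt n\,\min_a\pi_a\prod_{b\ne a}(R_a-R_b)^2\to\infty .$$
For rank-two models with homogeneous degrees, no method succeeds if this quantity tends to zero (Theorem 2).
3. Every resolved bounded graphon can be learned in full in polynomial time (Theorem 3).
4. The Kesten–Stigum condition on $\mu_2$ cannot be lowered, and resolvedness cannot simply be dropped (Theorem 4).

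Several ingredients come from earlier work. Abbe, Li and Sly split the edges and count stars weighted by eigenvectors. Tree densities and the quotients they determine appear in Grebík and Rocha (2022). Our first stage adapts the use of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014) in Mohanty, Raghavendra and Wu (2024). Hankel matrices, Gauss quadrature and slow rates are familiar from finite mixtures (Lindsay, 1989; Heinrich and Kahn, 2018; Wu and Yang, 2020). Theorem 4 uses the second moment method of Mossel, Neeman and Sly (2015).

Section 2 gives an example. Section 3 sets up the model and the algorithm, Section 4 states the results, and Section 5 discusses them. The proofs are in the Appendix.

## 2 Motivation

Take three communities of equal size, and let $f=\sqrt{3/2}\,(1,0,-1)'$ and $g=(1,-2,1)'/\sqrt2$. Join vertices of communities $a$ and $b$ with probability $W_{ab}/n$, where $W$ is one of the following.

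| Model | $W_{ab}$ | Eigenvalues | Strong eigenvector |
|---|---|---|---|
| I | $9(1+0.4f_af_b+0.02g_ag_b)$ | $9,\ 3.6,\ 0.18$ | $f$ |
| II | $9(1+0.4g_ag_b+0.02f_af_b)$ | $9,\ 3.6,\ 0.18$ | $g$ |

The two models have the same degrees and the same spectrum. The Kesten–Stigum threshold is $\sqrt9=3$, so counting outliers returns two in both.

In Model I, the weak eigenvector $g$ is a quadratic function of the strong eigenvector $f$. Theorem 1 finds $K=3$ and estimates every entry of $W$ at rate $n^{-1/2}$. In Model II, Theorem 4 shows that no method can reliably tell the graph from one with two communities. So the spectrum does not decide whether $K$ can be estimated.

## 3 Problem setup and the TMC algorithm

We write whp for "with probability tending to one", and $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

### 3.1 The degree-corrected stochastic blockmodel

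Let $z_1,\dots,z_n$ be i.i.d. in a standard probability space, and let $W$ be a bounded, symmetric, nonnegative kernel. Given the $z_i$, the graph $G$ contains each edge $ij$ independently with probability $W(z_i,z_j)/n$. The operator $Tf(z)=\mathbb E[W(z,z_1)f(z_1)]$ has eigenvalues $\mu_1\ge|\mu_2|\ge\cdots$. Its sample version is the matrix $T_n=(W(z_i,z_j)/n)_{i,j}$. We identify a function $f$ with the vector $(f(z_i))_i$ when convenient.

In the DCSBM, $z=(a,\theta)$. The community $a\in\{1,\dots,K\}$ has probability $\pi_a>0$, the degree parameter $\theta$ is bounded away from $0$ and $\infty$, and
$$W(z,z')=\theta\theta'P_{aa'}.$$
The law of $\theta$ is unknown and may depend on $a$. We rescale so that $T1=\theta$, which makes $\theta$ the expected degree. The rows of the mixing matrix $P$ are distinct, but $P$ may be singular.

For an integer $\kappa\ge2$, let $\mathcal M_\kappa$ be the class of DCSBMs with $K\le\kappa$, $1/\kappa\le\theta\le\kappa$ and $W\le\kappa$. An eigenvalue $\mu$ is *supercritical* if $\mu^2>\mu_1$, and *strong* if $\mu^2\ge(1+1/\kappa)\mu_1$. For a fixed kernel and large $\kappa$, the two notions coincide.

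**Definition 1.** Let $\mathcal A$ be the smallest linear space of bounded functions that contains $1$ and the supercritical eigenfunctions, and is closed under pointwise products and under $T$. Let $W^*$ be the $L^2$ projection of $W$ on the closed span of $\{f\otimes f':f,f'\in\mathcal A\}$. The kernel is *resolved* if $W^*=W$.

The space $\mathcal A$ is dense in $L^2$ of the $\sigma$-field it generates. In a DCSBM, an eigenfunction with nonzero eigenvalue has the form $\theta R_a$, and $\theta\in\mathcal A$. Hence a DCSBM is resolved if, for each $a\ne b$, some supercritical eigenfunction has $R_a\ne R_b$.

### 3.2 The algorithm: TMC

The algorithm computes vectors $g^1,\dots,g^m\in[-1,1]^n$, called *marks*. A *pattern* $s$ is a finite rooted tree with $|s|$ edges, in which some non-root leaves carry an index in $\{1,\dots,m\}$. Patterns are multiplied by gluing their roots, and $Ts$ is obtained by attaching a new root above $s$. A *branch* is a pattern whose root has exactly one child. The branch with one edge and no index is denoted by $e$.

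Each pattern defines a vector $f_s\in\mathbb R^n$. The one-vertex pattern gives $1$, and a single edge with index $l$ gives $T_ng^l$. Further, $f_{ss'}=f_sf_{s'}$ entrywise and $f_{Ts}=T_nf_s$. Put $t(s)=\langle1,f_s\rangle_n$, and extend all of this linearly to combinations of patterns.

For a graph with adjacency matrix $A$ and degree matrix $D$, the Bethe Hessian is $H_r=(r^2-1)I+D-rA$. The symmetric matrix $A_k$ counts non-backtracking walks of length $k$. The constants $\eta,k,\Delta,J,L$ below depend only on $\kappa$ and are fixed in the proof of Lemma 2.

**TMC.** Input: $G$, $\kappa$, and a threshold $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. Output: $\hat K$ and $\hat P$.

**Step 1.** Put each edge in $G_1$ independently with probability $p=1-1/(3\kappa)$, and in $G_2$ otherwise. Delete from $G_1$ all edges at vertices of degree above $\Delta$, and call the result $G^\circ$.

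**Step 2.** For each $r\in\eta\mathbb Z$ with $1<|r|\le\kappa$, solve to additive accuracy $1$ the semidefinite program
$$\min\operatorname{tr}Z\quad\text{subject to}\quad Z\succeq0\text{ diagonal},\quad Y\succeq0,\quad\operatorname{tr}Y\le\kappa^3\Delta,\quad H_r(G^\circ)+Z+Y\succeq0.\tag{1}$$
For each of the $J$ leading unit eigenvectors $y$ of $Y$, clip the entries of $\sqrt n\,A_k(G^\circ)y$ to $[-L,L]$ and divide by $L$. These vectors are the marks.

**Step 3.** Estimate $t(s)$ by
$$\hat t(s)=\frac1{n(1-p)^{|s|}}\sum_{\iota}\ \prod_{\text{leaves }v\text{ with an index }l(v)}g^{l(v)}_{\iota(v)},$$
where $\iota$ ranges over the injective maps that send the edges of $s$ to edges of $G_2$.

**Step 4.** Let $h=\sum_s\xi_ss$, where $s$ ranges over branches with $|s|\le\kappa$ and the $\xi_s$ are independent and uniform on $[-1,1]$. Define
$$M_j=t(h^je^{2\kappa-j}),\qquad N_{jl}=t\big(h^je^{2\kappa-1-j}\cdot T(h^le^{2\kappa-1-l})\big),$$
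and define $\hat M_j,\hat N_{jl}$ in the same way from $\hat t$. Let $\hat K$ be the number of eigenvalues of $\hat\Gamma=(\hat M_{j+l})_{0\le j,l\le\kappa}$ that exceed $\varepsilon_n$.

**Step 5.** Solve $\sum_{a\le\hat K}\hat w_a\hat\rho_a^{\,j}=\hat M_j$ for $0\le j<2\hat K$ by Prony's method. With $\hat V=(\hat w_a\hat\rho_a^{\,j})_{j,a}$ and $\hat N=(\hat N_{jl})$, where $0\le j,l<\hat K$, return $\hat P=\hat V^{-1}\hat N(\hat V')^{-1}$. If this step is undefined, return $\hat P=0$.

For fixed $\kappa$ the running time is polynomial. TMC does not look for further coordinates among the eigenvectors of the graph. It builds them from powers of the strong ones.

## 4 Theoretical results

### 4.1 Population analysis of TMC

In a DCSBM, every vector $T_nu$ equals $\theta_i$ times a function of $a_i$. In particular $d_i:=(T_n1)_i=\theta_i\delta_{a_i}$, where $\delta_a=1+O_P(n^{-1/2})$. For a branch $s$, the ratio $f_s(i)/d_i$ therefore depends only on $a_i$. Call it $r_s(a_i)$, and put
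$$\rho_a=\sum_s\xi_sr_s(a),\qquad w_a=\frac1n\sum_{i:a_i=a}d_i^{2\kappa}.$$
In $\mathcal M_\kappa$, the $r_s(a)$ and $\rho_a$ are bounded whp.

**Lemma 1.** *For a model in $\mathcal M_\kappa$,*
$$M_j=\sum_aw_a\rho_a^j,\qquad N_{jl}=\sum_{a,b}w_a\rho_a^j\,\frac{P_{ab}}{\delta_a\delta_b}\,w_b\rho_b^l .$$
*The matrix $\Gamma=(M_{j+l})$ is positive semidefinite with rank at most $K$. Whp its $K$-th largest eigenvalue is at least $c\min_aw_a\prod_{b\ne a}(\rho_a-\rho_b)^2$.*

Thus the rank of $\Gamma$ counts distinct values, whatever the rank of $P$.

### 4.2 Characterization of the marks and tree moments

In the next two lemmas, $W$ is either a fixed kernel bounded by $\kappa$, or a sequence $W_n\in\mathcal M_\kappa$.

**Lemma 2.** *There is $c=c(\kappa)>0$ such that, whp, every unit eigenfunction $\varphi$ with a strong eigenvalue satisfies $\max_l|\langle g^l,\varphi\rangle_n|\ge c$.*

**Lemma 3.** *For each pattern, $\hat t(s)-t(s)=O_P(n^{-1/2})$, uniformly over kernels bounded by $\kappa$.*

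The marks are only weakly correlated with the eigenfunctions. The tree vectors nevertheless reproduce all of $\mathcal A$.

**Lemma 4.** *Fix a kernel $W\le\kappa$ whose supercritical eigenvalues are strong. Let $f\in\mathcal A$ and $\epsilon>0$. There are a finite set of patterns and a constant $C$ such that, whp, some coefficients $|c_s|\le C$ satisfy*
$$\max_i\Big|\sum_sc_sf_s(i)-f(z_i)\Big|\le\epsilon .$$
*If $T$ has finite rank, the sizes of the patterns are bounded in terms of $W$ and $f$ alone.*

### 4.3 Estimation of $K$ and $P$

**Theorem 1.** *For every resolved DCSBM and every sufficiently large $\kappa$, TMC satisfies $\hat K=K$ whp. After a permutation of the labels, $\hat P-P=O_P(n^{-1/2})$.*

Say that a DCSBM has *homogeneous degrees* if $\theta$ is independent of $a$. The neighbourhood of a typical vertex then has the same limit as in a model with one community.

**Corollary 1.** *Fix $K\ge2$, $\pi$ and the law of $\theta$, with homogeneous degrees. For Lebesgue-almost every mixing matrix in this family with $\mu_2^2>\mu_1$, the conclusion of Theorem 1 holds.*

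No condition on the sizes of $\mu_3,\dots,\mu_K$ appears. We next let the model vary with $n$, so that communities may shrink or approach one another.

**Theorem 2.** *Let $W_n\in\mathcal M_\kappa$.*

*(i) Whp $\hat K\le K$. Suppose that $T$ has a simple strong eigenvalue at distance at least $1/\kappa$ from its other eigenvalues, with unit eigenfunction $\theta R_a$. Put*
$$S_n=\min_a\pi_a\prod_{b\ne a}(R_a-R_b)^2 .$$
*If $S_n/\varepsilon_n\to\infty$, then $\hat K=K$ whp.*

*(ii) Suppose that degrees are homogeneous and $P_{ab}=(1+\lambda v_av_b)/\mathbb E\theta$, where*
$$\mathbb Ev_a=0,\quad\mathbb Ev_a^2=1,\quad|v_a|\le\kappa,\quad0<|\lambda|\le1,\quad1+\lambda v_av_b\ge1/\kappa .$$
*Define $S_n$ from $R_a=v_a/\sqrt{\mathbb E\theta^2}$. If $\sqrt nS_n\to0$, there are models $W_n'\in\mathcal M_\kappa$ with $K-1$ communities and the same nonzero eigenvalues, such that the total variation distance between the two laws of $G$ tends to zero.*

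The threshold $\varepsilon_n$ may exceed $n^{-1/2}$ by an arbitrarily slowly growing factor, so the two parts match. In the family of (ii) with $\mu_2=\lambda\mu_1$ strong, the boundaries are as follows, the remaining gaps and proportions being of constant order.

- Two communities count as two once their gap is much larger than $n^{-1/4}$.
- For $q$ communities with mutual gaps of the same order, the boundary is $n^{-1/(4q-4)}$.
- A small community is counted once it has many more than $\sqrt n$ members.

Counting is therefore possible where clustering is not. If $|v_a-v_b|\to0$, the edges at a vertex have asymptotically the same law under $a$ and under $b$, even given all other latent variables.

### 4.4 Estimation of a general kernel

Let $\delta_2(W,W')$ be the infimum of $\|W-W'\|_2$ over couplings of the latent spaces. A *candidate* of order $N$ is a symmetric $N\times N$ matrix $U$ with entries in $[0,\kappa]$, together with $m$ vectors in $[-1,1]^N$, all entries being multiples of $1/N$. We regard $U$ as a step kernel, and define $t_U(s)$ as we defined $t(s)$.

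Run Steps 1–3. Let $\ell=\ell_n$ and $N=N(\ell)$ grow slowly, as specified in the proof. Among the candidates with $|t_U(s)-\hat t(s)|\le1/\ell$ for all $|s|\le\ell$, let $\hat W$ minimize $\|U\|_2$. If there is no such candidate, put $\hat W=0$.

**Theorem 3.** *For every bounded kernel $W$ and every sufficiently large $\kappa$, the estimator $\hat W$ is computed in polynomial time and*
$$\delta_2(\hat W,W)\le2\|W-W^*\|_2+o_P(1).$$
*In particular, $\hat W$ is consistent for every resolved kernel.*

For example, let $W(z,z')=F(\langle z,z'\rangle)$ on a sphere with the uniform measure. If the linear harmonics are supercritical, then $\mathcal A$ contains all polynomials, and the whole kernel is learned. The estimator of Abbe, Li and Sly targets only finitely many harmonics.

### 4.5 Limits of the two conditions

Start from a DCSBM $W_0$ with $P_{11}>0$. Let $v$ be a symmetric random variable with finitely many values, $\mathbb Ev^2=1$ and $v^4\le3$. Such a variable can have any number $q\ge2$ of values. Give each vertex of community $1$ an independent copy of $v$. Multiply the kernel inside that community by $1+\lambda vv'$, where $0<|\lambda|\le1/\sqrt3$. The result is a DCSBM $W$ with $q-1$ more communities.

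**Theorem 4.** *If $\lambda^2P_{11}\,\mathbb E[\theta^2\mathbf 1_{\{a=1\}}]<1$, then every event that holds whp under $W_0$ holds whp under $W$. Hence no estimator of $K$ is consistent for both.*

If $W_0$ has one community, the condition reads $\mu_2^2<\mu_1$, while Theorem 1 applies when $\mu_2^2>\mu_1$. In these families the threshold for counting is therefore exactly the Kesten–Stigum threshold of the *second* eigenvalue, for every $K$. If $W_0$ has several communities, the theorem gives unresolved models that cannot be counted, however strong their leading eigenvalues are. Model II is one, with $\lambda=0.025$.

## 5 Discussion

A weak $K$-th eigenvalue is not by itself an obstacle to estimating $K$. What matters is whether the strong eigenfunctions distinguish the communities, directly or through products and neighbourhood averages.

We have not determined which unresolved models can be learned efficiently, and the lower bound of Theorem 2 is proved only in rank two. The constants in TMC are large, and we make no claim about its performance on networks of the size of Simmons or Caltech. A practical version, and an extension to unbounded degree parameters, remain open.

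## Appendix: Proofs

We use one published result on random graphs.

**Fact** (Bordenave, Lelarge and Massoulié, 2018, for constant expected degree; Stephan and Massoulié, 2022, in general). *Let a fixed step kernel have positive values and $\mu_1>1$, and let $\epsilon>0$. Whp, the number of eigenvalues of the non-backtracking matrix $B$ of modulus above $\sqrt{\mu_1}+\epsilon$ is at most the number of supercritical eigenvalues of $T$. Both are counted with multiplicity.*

It has the following standard consequence. The Ihara–Bass formula states that $\det(xI-B)=(x^2-1)^{|E|-n}\det H_x$, and $H_x$ is positive definite for large $|x|$. Each analytic eigenvalue branch of $H_x$ that is negative at $x=r$, with $|r|>1$, must therefore vanish at some real $x$ with $x/r>1$. So for fixed $|r|>\sqrt{\mu_1}$, whp $H_r$ has at most as many negative eigenvalues as $T$ has supercritical ones.

### A.1 Proof of Lemma 1

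Substituting $f_h(i)=\rho_{a_i}d_i$ and $\theta_i=d_i/\delta_{a_i}$ gives both formulas. If $x$ is the coefficient vector of a polynomial $Q$, then $x'\Gamma x=\sum_aw_aQ(\rho_a)^2$. This gives positivity and the rank bound.

For the last claim we may assume that the $\rho_a$ are distinct and the $w_a$ positive. If $\deg Q<K$, Lagrange interpolation at the bounded points $\rho_a$ gives
$$\|x\|\le C\sum_a\frac{|Q(\rho_a)|}{\prod_{b\ne a}|\rho_a-\rho_b|}\le C\,(x'\Gamma x)^{1/2}\Big(\min_aw_a\prod_{b\ne a}(\rho_a-\rho_b)^2\Big)^{-1/2}.$$
These $x$ form a space of dimension $K$, so the min–max principle completes the proof. ∎

### A.2 Proof of Lemma 2

In this proof $W$, $T$ and the eigenvalues refer to $G_1$, whose kernel is $p$ times the original one. With $\gamma=1/(3\kappa)$, the eigenvalues in question satisfy $\mu^2\ge(1+\gamma)\mu_1$. Since $|\mu|\le\mu_1\le\kappa$, we have $|\mu|>1$ and $|\varphi|=|T\varphi|/|\mu|\le\kappa$. There are at most $\kappa^2$ such eigenvalues, because the sum of all squared eigenvalues is at most $\kappa^2$.

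For a sequence in $\mathcal M_\kappa$ it suffices to argue along subsequences. We may thus assume that $P$ and the law of $(a,\theta)$ converge. After coupling the latent spaces, the kernels then converge in $L^2$.

**A vector of negative energy.** Let $u=\mu^{-k}A_k(G_1)\varphi$. Consider the Poisson branching process with kernel $W$. Let $X_k$ be $\mu^{-k}$ times the sum of $\varphi$ over generation $k$. Given the root type $z$, this is a martingale with mean $\varphi(z)$. Its second moment $s_k$ satisfies $s_0=\varphi^2$ and $s_k=\varphi^2+\mu^{-2}Ts_{k-1}$. Put
$$b_k=\mathbb E\,Ts_k=\sum_{j=0}^k\mu^{-2j}\,\mathbb E\,T^{j+1}(\varphi^2).$$
The $j$-th term lies between $0$ and $\kappa^2(1+\gamma)^{-j}$, so $b_k\le\bar b:=\kappa^2(1+\gamma)/\gamma$.

The forms $u'u$, $u'Du$ and $u'Au$ are sums over walks of bounded length, with bounded weights. Tree shapes contribute $n$ times the branching process expectation plus $O(1)$. Other shapes contribute $O(1)$ in expectation, and the variances are $O(n)$. At the two ends of an edge, $u$ takes the values $X_k+X'_{k-1}/\mu$ and $X'_k+X_{k-1}/\mu$, where $X$ and $X'$ are independent given the two types. Hence, up to $o_P(1)$,
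$$\frac{u'u}n=1+\frac{b_{k-1}}{\mu^2},\qquad\frac{u'Du}n=b_k+2+\frac{b_{k-1}}{\mu^2},\qquad\frac{u'Au}n=\mu+\frac1\mu+\frac{2b_{k-1}}\mu .$$
Therefore
$$\frac{u'H_ru}n=(r-\mu)\Big(r-\frac1\mu\Big)+b_{k-1}\Big(1-\frac r\mu\Big)^2+(b_k-b_{k-1})+o_P(1).\tag{2}$$
By polarization, the error is uniform over the unit vectors of each eigenspace.

Choose $\eta>0$ with $(1-2\eta)^2(1+\gamma)\ge1+\gamma/2$ and $2\eta\bar b\le\gamma/4$. The grid contains a point $r=(1-\eta')\mu$ with $\eta'\in[\eta,2\eta]$, and it satisfies $r^2\ge(1+\gamma/2)\mu_1$. The first two terms of (2) sum to at most $-\eta'\gamma/2+\eta'^2\bar b\le-\eta\gamma/4$. Put $c_0=\eta\gamma/32$ and choose $k$ with $\kappa^2(1+\gamma)^{-k}\le4c_0$. Then $u'H_ru\le-3c_0n$ whp.

**Trimming.** Now compute $u$ and $H_r$ in $G^\circ$. The term $u_i(H_ru)_i$ changes only if a vertex within distance $k+2$ of $i$ has degree above $\Delta$. That term is bounded by a polynomial in the size of this neighbourhood, and $G_1$ is dominated by $G(n,\kappa/n)$. So for $\Delta$ large in terms of $\kappa$, whp
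$$u'H_r(G^\circ)u\le-2c_0n,\qquad\max_i|u_i|\le\kappa\Delta^k.\tag{3}$$
Let $\beta=\mathbb E[\mathsf N\mathbf 1_{\{\mathsf N>\Delta\}}]$ with $\mathsf N$ Poisson of mean $\kappa$. Whp at most $2\beta n$ edges were deleted. Since $\beta$ decays faster than every power of $\Delta$, we may also require $13\kappa^3\Delta^{2k}\beta\le c_0$.

**A feasible point of (1).** Choose a fixed step kernel $W'$ with values in $(0,\kappa]$ and $\|W-W'\|_2\le\beta$. Take it close enough to $W$ that its top eigenvalue exceeds $1$ and stays below $r^2$ by a constant. Couple its graph $G'$ with $G_1$ so that whp they differ in at most $\beta n$ edges. By the Fact, whp $H_r(G')$ has at most $\kappa^2$ negative eigenvalues.

Each edge contributes to $H_r$ a $2\times2$ block of norm $1+|r|\le2\kappa$. Let $Z_{ii}$ be $2\kappa$ times the number of edges at $i$ on which $G^\circ$ and $G'$ differ. Then $\operatorname{tr}Z\le12\kappa\beta n$ and $H_r(G^\circ)+Z\succeq H_r(G')$. So $H_r(G^\circ)+Z$ has at most $\kappa^2$ negative eigenvalues, and each is at least $-\kappa\Delta$. Its negative part is a feasible $Y$.

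**The marks.** The computed solution thus has $\operatorname{tr}Z\le13\kappa\beta n$. By (3), $u'Zu\le c_0n$, and so $u'Yu\ge c_0n$. The $j$-th eigenvalue of $Y$ is at most $\kappa^3\Delta/j$. If $y_j$ is its unit eigenvector, then
$$c_0n\le\kappa^3\Delta\sum_{j\le J}(y_j'u)^2+\frac{\kappa^5\Delta^{2k+1}}Jn .$$
For large $J$, some $j\le J$ has $|y_j'u|\ge c_1\sqrt n$, with $c_1=c_1(\kappa)>0$. The vector $x=\sqrt nA_k(G^\circ)y_j$ then satisfies $|\langle x,\varphi\rangle_n|\ge c_1$ and $\langle x,x\rangle_n\le\Delta^{2k}$. Clipping at $L$ changes $\langle x,\varphi\rangle_n$ by at most $\kappa\Delta^{2k}/L$, which is below $c_1/2$ for large $L$. ∎

### A.3 Proof of Lemma 3

Condition on the latent variables and on $G_1$, which fixes the marks. Couple $G_2$ with a graph $\tilde G_2$ that has independent edges of probabilities $(1-p)W(z_i,z_j)/n$. The conditional probabilities for $G_2$ differ from these by $O(1/n)$ on edges of $G_1$ and by $O(1/n^2)$ elsewhere. The two graphs therefore differ in $O_P(1)$ edges. All degrees are below $\log n$ whp, so replacing $G_2$ by $\tilde G_2$ changes $\hat t(s)$ by $O_P((\log n)^{|s|}/n)$.

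For $\tilde G_2$, the mean of $\hat t(s)$ is $t(s)+O(1/n)$, the error coming from non-injective maps. Two copies of $s$ are independent unless they share an edge. In that case their union is connected, with some number $v$ of vertices and at least $v-1$ edges. Each such shape contributes $O(n^{-2}\cdot n^v\cdot n^{1-v})=O(1/n)$ to the variance. ∎

### A.4 Proof of Lemma 4

We use two bounds. First, $\max_i|(T_nu)_i|\le\kappa\langle u,u\rangle_n^{1/2}$. Second, for a fixed bounded $f$, Hoeffding's inequality and a union bound give $\max_i|(T_nf)_i-Tf(z_i)|=o_P(1)$. Thus the conclusion of the lemma is preserved under sums, products and $T$. It suffices to prove it for eigenfunctions.

Let $\varphi_1,\dots,\varphi_q$ be an orthonormal basis for a strong eigenvalue $\mu$, and let $\Pi=\sum_j\varphi_j\langle\varphi_j,\cdot\rangle_n$. Given $\epsilon'>0$, choose a polynomial $Q$ with $Q(0)=0$ that is within $\epsilon'$ of $\mathbf 1_{\{\mu\}}$ on the spectrum of $T$.

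Let $W'$ be a finite truncation of the eigenfunction expansion of $W$ that includes $\mu$, and let $T_n'$ be its sample operator. By the law of large numbers, $\|T_n-T_n'\|\le\|W-W'\|_2+o_P(1)$. The eigenfunctions in $W'$ are asymptotically orthonormal for $\langle\cdot,\cdot\rangle_n$, so $\|Q(T_n')-\Pi\|\le\epsilon'+o_P(1)$. Taking $W'$ close enough to $W$ gives $\|Q(T_n)-\Pi\|\le3\epsilon'$ whp.

By the two bounds, whp
$$\max_i\Big|\big(T_nQ(T_n)g^l\big)_i-\mu\sum_j\langle g^l,\varphi_j\rangle_n\,\varphi_j(z_i)\Big|\le4\kappa\epsilon'\qquad\text{for all }l.$$
The first term is a combination of vectors $f_s$ for paths $s$. By Lemma 2, the $m\times q$ matrix $(\langle g^l,\varphi_j\rangle_n)$ has least singular value at least $c$. Applying its pseudo-inverse expresses each $\varphi_j$ as required, with error at most $C(\kappa)\epsilon'$.

If $T$ has finite rank, take $Q$ equal to $\mathbf 1_{\{\mu\}}$ on the spectrum, with degree at most the rank. The sizes of the patterns then depend on neither $\epsilon$ nor $\kappa$. ∎

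### A.5 Proofs of Theorem 1 and Corollary 1

Let $k_a(z')=\theta'P_{aa'}$, so that $Tf(a,\theta)=\theta\,\mathbb E[k_af]$. Since $W$ is resolved, each $k_a$ lies in the $L^2$ closure of $\mathcal A$. For $a\ne b$ we have $k_a\ne k_b$, so some $f\in\mathcal A$ has $\mathbb E[k_af]\ne\mathbb E[k_bf]$.

Approximate $f$ by Lemma 4 and apply $T_n$. For large $\kappa$, this approximates $Tf$ uniformly by a bounded combination of branches with at most $\kappa$ edges. Dividing by $d_i$ shows that $\max_s|r_s(a)-r_s(b)|\ge c$ whp.

The $\xi_s$ are independent of the $r_s$. Conditioning on all but the coefficient of a maximizing $s$ gives
$$\mathbb P\Big(|\rho_a-\rho_b|<\epsilon\max_s|r_s(a)-r_s(b)|\Big)\le\epsilon.\tag{4}$$
Hence $1/|\rho_a-\rho_b|=O_P(1)$. Also $w_a\ge c$ whp. By Lemma 3, $\|\hat\Gamma-\Gamma\|=O_P(n^{-1/2})$. Lemma 1 and Weyl's inequality now give $\hat K=K$ whp.

The map $(w,\rho)\mapsto(M_0,\dots,M_{2K-1})$ has a nonsingular Jacobian when the weights are positive and the nodes distinct. Prony's method inverts it up to relabelling, and is locally Lipschitz there. So $\hat w-w$ and $\hat\rho-\rho$ are $O_P(n^{-1/2})$. The formula for $N$ in Lemma 1 gives $\hat P_{ab}=P_{ab}/(\delta_a\delta_b)+O_P(n^{-1/2})$. Since $\delta_a=1+O_P(n^{-1/2})$, Theorem 1 follows.

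For the corollary, the normalization $T1=\theta$ means that $P=(\mathbb E\theta)^{-1}+Q$. Here $Q$ is a self-adjoint operator on the orthogonal complement of the constants in $L^2(\pi)$. The function $\theta$ is the top eigenfunction of $T$. The other eigenfunctions with nonzero eigenvalue are $\theta R_a$, with $R$ an eigenvector of $Q$.

Almost every $Q$ has simple spectrum. Lebesgue measure is invariant under orthogonal conjugation, and a uniformly rotated eigenvector has distinct entries almost surely. By Fubini's theorem, for almost every $Q$ each eigenvector has distinct entries. If $\mu_2$ is supercritical, the model is then resolved. ∎

### A.6 Proof of Theorem 2

**(i)** Lemmas 1 and 3 give $\hat K\le K$ whp.

Let $\mu$ be the given eigenvalue and $\varphi=\theta R_a$. There is a polynomial $Q(x)=\sum_{j=1}^KQ_jx^j$ that equals $1$ at $\mu$ and vanishes at the other eigenvalues. Its coefficients are bounded because $\mu$ is isolated and $|\mu|>1$. For a mark $g$,
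$$(T_n^jg)_i=\theta_i\big((P\hat E)^{j-1}P\sigma\big)_{a_i},\qquad\sigma_b=\frac1n\sum_{a_l=b}\theta_lg_l,\qquad\hat E=\operatorname{diag}\Big(\frac1n\sum_{a_l=b}\theta_l^2\Big)_b .$$
The matrix $\hat E$ is within $O_P(n^{-1/2})$ of its mean $E$. The kernel of $T^j$ is $\theta\theta'((PE)^{j-1}P)_{aa'}$, and that of $Q(T)$ is $\varphi\otimes\varphi$. Hence, uniformly in $i$,
$$\frac{(Q(T_n)g)_i}{d_i}=\langle g,\varphi\rangle_nR_{a_i}+O_P(n^{-1/2}).$$
Choosing $g$ by Lemma 2 gives
$$\max_s|r_s(a)-r_s(b)|\ge c|R_a-R_b|-O_P(n^{-1/2}).$$

The $R_a$ are bounded, so $(R_a-R_b)^2\ge cS_n$ and $\pi_a\ge cS_n$. As $\sqrt nS_n\to\infty$, the error term is negligible and $w_a\ge c\pi_a$ whp. By (4) and Lemma 1, the $K$-th eigenvalue of $\Gamma$ is at least $S_n/O_P(1)$. Thus the $K$-th eigenvalue of $\hat\Gamma$ exceeds $\varepsilon_n$ whp.

**(ii) The alternative.** Let $\nu$ be the law of $v_a$. Let $\sigma_n$ be the minimum of $\int Q^2d\nu$ over monic polynomials $Q$ of degree $K-1$. Testing with $\prod_{b\ne a}(x-v_b)$ gives $\sigma_n\le CS_n$. Since $\sigma_n=1$ when $K\le2$, eventually $K\ge3$.

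Let $\nu'$ be the Gauss quadrature rule for $\nu$ with $K-1$ nodes. It is a probability measure on $K-1$ distinct points in the convex hull of the $v_a$. The classical error formula (Gautschi, 2004) gives, with the supremum taken over that hull,
$$\Big|\int F\,d\nu-\int F\,d\nu'\Big|\le\sigma_n\frac{\sup|F^{(2K-2)}|}{(2K-2)!}.\tag{5}$$
In particular $\nu'$ has mean $0$ and variance $1$. Define $W_n'$ by replacing $\nu$ with $\nu'$. It lies in $\mathcal M_\kappa$ and has the same nonzero eigenvalues. We show that both graphs can be simulated, by one procedure, from i.i.d. data that do not distinguish $\nu$ from $\nu'$.

Enlarge the convex hull by $1/(3\kappa^2)$ on each side, to an interval $[v^0,v^1]$. Put
$$x=\frac{v-v^0}{v^1-v^0}\in[c,1-c],\qquad\psi_0=\theta(1-x),\qquad\psi_1=\theta x .$$
In both models
$$W(z,z')=\sum_{\alpha,\beta\in\{0,1\}}B_{\alpha\beta}\psi_\alpha(z)\psi_\beta(z'),\qquad B_{\alpha\beta}=\frac{1+\lambda v^\alpha v^\beta}{\mathbb E\theta}\ge0 .$$

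**The i.i.d. data.** Fix a large constant $\Lambda$. At vertex $i$, observe $\theta_i$ and independent Poisson numbers of tokens of types $\alpha=0,1$, with means $\Lambda\psi_\alpha(z_i)$. The total number $j$ of tokens is Poisson with mean $\Lambda\theta_i$, regardless of $v$.

Given $j$, a specified sequence of token types has probability $\int x^l(1-x)^{j-l}d\nu\ge c^j$, where $l$ is the number of ones. Since $v^1-v^0\ge1$, (5) shows that this changes by at most $j^{2K}\sigma_n$ under $\nu'$. The $\chi^2$ divergence for one vertex is therefore at most
$$\sigma_n^2\,\mathbb E\big[(2/c)^jj^{4K}\big]\le C(\Lambda)\sigma_n^2 .$$
Since $n\sigma_n^2\to0$, the laws of the data at all $n$ vertices are within $o(1)$ in total variation.

**The simulation.** Replacing the edge probabilities $W/n$ by $1-e^{-W/n}$ changes the law of $G$ by $o(1)$ in total variation, because each pair contributes $O(n^{-3})$ to the squared Hellinger distance. The modified graph can be generated as follows.

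Put $\Psi_\alpha=\sum_i\psi_\alpha(z_i)$, which is of order $n$. For each ordered pair $(\alpha,\beta)$, draw a Poisson number of edges with mean $B_{\alpha\beta}\Psi_\alpha\Psi_\beta/(2n)$. Choose their endpoints independently, with probabilities proportional to $\psi_\alpha$ and $\psi_\beta$. Then erase loops and repeated edges.

The simulator replaces $\Psi_\alpha$ by $Y_\alpha/\Lambda$, where $Y_\alpha$ is the total number of tokens of type $\alpha$. As endpoints it uses the locations of the tokens, in random order. Given the latent variables and the totals, these locations are i.i.d. with exactly the required laws. For large $\Lambda$ the tokens suffice whp.

Poisson laws with means $y$ and $y'$ are within $|\sqrt y-\sqrt{y'}|$ in total variation, and $\mathbb E(\sqrt{Y_\alpha}-\sqrt{\Lambda\Psi_\alpha})^2\le1$. So the simulation error is at most $C\Lambda^{-1/2}+o(1)$ in either model, with $C$ independent of $\Lambda$. The two graph laws are therefore within $2C\Lambda^{-1/2}+o(1)$. Let $\Lambda\to\infty$. ∎

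### A.7 Proof of Theorem 3

Take $\kappa$ so large that $W\le\kappa$ and all supercritical eigenvalues are strong.

**A good candidate exists.** Sample $N$ indices uniformly from $\{1,\dots,n\}$. Restrict $(W(z_i,z_j))$ and the marks to them, and round to multiples of $1/N$. The squared norm and the moments with $|s|\le\ell$ change by at most $C(\ell,\kappa)/\sqrt N$ in root mean square. Choose $N(\ell)$ so that some sample changes all of them by at most $1/(2\ell)$.

Let $\ell_n\to\infty$ so slowly that there are at most $n$ candidates and at most $n$ patterns, that $(\ell_n\log n)^{\ell_n}\le n$, and that whp $|\hat t(s)-t(s)|\le1/(2\ell_n)$ for all $|s|\le\ell_n$. By Lemma 3 this choice depends only on $\kappa$. The computation is polynomial if we stop whenever a degree exceeds $\log n$, which whp does not happen. We obtain
$$\|\hat W\|_2^2\le\|W\|_2^2+o_P(1),\qquad t_{\hat W}(s)=t(s)+o_P(1)\quad\text{for each }s.\tag{6}$$

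**Every such candidate is accurate.** Fix $\epsilon>0$. Choose a finite sum $V=\sum c_{jl}f_j\otimes f_l$, with $f_j\in\mathcal A$, such that $\|W-V\|_2\le\|W-W^*\|_2+\epsilon$. By Lemma 4, whp there are bounded combinations $F_j$ of finitely many vectors $f_s$ that are uniformly within $\epsilon'$ of the $f_j$. Let $\hat F_j$ be the same combinations evaluated in the selected candidate, and let $\hat T$ be its operator. Put $\hat V=\sum c_{jl}\hat F_j\otimes\hat F_l$.

The joint moments of the $\hat F_j$, and the inner products $\langle\hat F_j,\hat T\hat F_l\rangle$, are combinations of tree moments. By (6), they agree with those of the $F_j$ up to $o_P(1)$. Expanding the square and using the norm bound in (6) gives
$$\|\hat W-\hat V\|_2^2=\|\hat W\|_2^2-2\sum c_{jl}\langle\hat F_j,\hat T\hat F_l\rangle+\|\hat V\|_2^2\le\|W-V\|_2^2+C\epsilon'+o_P(1),$$
where $C$ depends only on $V$ and $\kappa$.

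Uniformly bounded random vectors whose moments agree asymptotically can be coupled to within $o(1)$ in $L^2$. Hence $\delta_2(\hat V,V)\le C\epsilon'+o_P(1)$. The triangle inequality gives
$$\delta_2(\hat W,W)\le2\|W-V\|_2+C\sqrt{\epsilon'}+o_P(1).$$
Let $\epsilon'\to0$ and then $\epsilon\to0$. ∎

### A.8 Proof of Theorem 4

Condition on the communities and degree parameters of $W_0$. Below, indices range over community $1$, and $\Omega_{ij}=\theta_i\theta_jP_{11}/n$. Let $\zeta_i=v_i\tilde v_i$, where $\tilde v$ is an independent copy of $v$. The second moment under $W_0$ of the likelihood ratio is
$$\mathbb E\prod_{i<j}\Big(1+\frac{\lambda^2\Omega_{ij}}{1-\Omega_{ij}}\zeta_i\zeta_j\Big)\le C\,\mathbb E\exp\Big\{\frac{\lambda^2P_{11}}{2n}\Big(\sum_i\theta_i\zeta_i\Big)^2\Big\}.$$

The $\zeta_i$ are symmetric, with $\mathbb E\zeta_i^{2j}\le3^{j-1}\le(2j-1)!!$. Hence $\mathbb Ee^{x\zeta_i}\le e^{x^2/2}$. Writing $e^{y^2/2}$ as a Gaussian moment generating function bounds the right side by
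$$C\Big(1-\lambda^2P_{11}\,n^{-1}\sum_i\theta_i^2\Big)^{-1/2}.$$
By the hypothesis and the law of large numbers, this is bounded whp. The Cauchy–Schwarz inequality completes the proof. ∎
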